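# A short reduction of 01-coordination to sf-coordination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agostini, de Jongh and Montagna translated the 01-agents of Montagna and Osherson into first-order agents, so that two 01-agents coordinate exactly when their translations sf-coordinate. We give a short proof of this theorem and of its accompanying refinements, with the same language and the same worlds. Our agents alternate between announcing their own binary moves and describing the world determined by their partner's moves. They never test for disagreement, signal a failure, or restart. Their play can therefore be written down explicitly, and the theorem read off from it.

## 1 Introduction

The idea is best seen in an example. **A**da and **B**runo show each other a bit in every round, hoping that their bits will eventually agree. Let $A$ be the set of rounds in which Ada shows 1, and $B$ the corresponding set for Bruno. Suppose that they must now play by exchanging statements about a set $U$ of natural numbers.

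Ada makes two statements for each round of the old game. First she announces her own bit, saying that $n$ is in $U$ if $n\in A$, and that it is not otherwise. Then she adds one item to a description of *Bruno's* world, the one in which $U=B$. This description follows a fixed schedule that returns to every question infinitely often. However late a listener arrives, he will hear everything about Bruno's world, together with Ada's remaining announcements. If these announcements agree with $B$, he hears precisely the description of a world. If one of them does not, he hears a contradiction. So Ada eventually describes a world just in case the two players' bits eventually agree. Bruno behaves symmetrically.

The binary game is due to Montagna and Osherson [MO99]. The first-order game, and the theorem that reduces one to the other, are due to Agostini, de Jongh and Montagna [AdJM00], whose proof is the only earlier one known to us. From it we take the worlds, the coding of bits by $U(x_n)$ and $\neg U(x_n)$, and the plan of turning persistent disagreement into inconsistency. Repeating every datum infinitely often is the familiar *fat text* device of learning theory [OSW86].

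In [AdJM00] an agent describes its own world. It watches for disagreements, answers each with a false literal, and then starts its description again. The time at which a bit is transmitted thus depends on the history of restarts, and a series of lemmas is needed to show that all bits arrive, correctly and in order. Here bit $n$ is always sent in round $2n$. Repetition makes restarts unnecessary, and describing the partner's world makes the test for disagreement unnecessary.

Sections 2 and 3 recall the two paradigms. Section 4 contains the translation and the proof, which uses no earlier result.

## 2 The sf-coordination paradigm

### 2.1 Notation

Let $N=\{0,1,2,\dots\}$. The entries of a sequence $\sigma$ are $\sigma_0,\sigma_1,\dots$, and they form the set $range(\sigma)$. The first $n$ entries form the sequence $\sigma|_n$. Deleting the first $k$ entries leaves the *tail* $\sigma^{(k)}$.

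The vocabulary is $\mathcal L=\{=,U,s,\overline 0\}$, with $U$ a unary predicate, $s$ a unary function symbol and $\overline 0$ a constant. The variables are $x_0,x_1,\dots$. A *literal* is an atomic formula or the negation of one, and *SEQ* is the set of finite sequences of literals.

For $X\subseteq N$, let $\mathcal N_X$ be the natural numbers with zero and successor, with $U$ interpreted as $X$. Fix the assignment $h(x_i)=i$. For atomic $\alpha$, let $\alpha^X$ be whichever of $\alpha,\neg\alpha$ is true in $\mathcal N_X$ under $h$. In particular, $U(x_n)^X$ is $U(x_n)$ if $n\in X$, and $\neg U(x_n)$ otherwise. Put
$$D(X)=\{\alpha^X\mid \alpha\text{ atomic}\}.$$

As usual [MO98], an *environment* for a structure is an infinite sequence whose range is the set of all literals true in that structure under some assignment onto its domain. Thus every infinite sequence with range $D(X)$ is an environment for $\mathcal N_X$, and no environment contains both a formula and its negation.

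### 2.2 Agents and coordination criteria

**Definition (1)** *A* basic agent *is a possibly partial function from SEQ to literals. A* first-order agent *is a pair consisting of a basic agent and a nonempty class of $\mathcal L$-structures, its* worlds.

**Definition (2)** *The* responses *$e=R\langle\Psi,\Phi\rangle$ and $f=R\langle\Phi,\Psi\rangle$ of basic agents $\Psi,\Phi$ to each other are given by*
$$e_n=\Psi(f|_n),\qquad f_n=\Phi(e|_n).$$
*Round $n$ is played only if both agents have moved in all earlier rounds.*

An undefined move therefore makes both responses finite.

**Definition (3)** *First-order agents $\langle\Psi,\mathbf A\rangle$ and $\langle\Phi,\mathbf B\rangle$* sf-coordinate *if there is $k\in N$ such that:*

*(a) $R\langle\Psi,\Phi\rangle^{(k)}$ is an environment for a member of $\mathbf A$, and each of its finite initial segments is satisfiable in a member of $\mathbf B$;*

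*(b) $R\langle\Phi,\Psi\rangle^{(k)}$ is an environment for a member of $\mathbf B$, and each of its finite initial segments is satisfiable in a member of $\mathbf A$.*

## 3 The LC-paradigm

In the "learning to coordinate" paradigm of [MO99], moves are bits and success is eventual agreement.

**Definition (4)** *A* 01-agent *is a possibly partial function from finite binary sequences to $\{0,1\}$. Responses are formed as in Definition (2). A 01-agent $\Psi$* $\eta s$-coordinates *with a 01-agent $\Phi$ if $R\langle\Psi,\Phi\rangle$ and $R\langle\Phi,\Psi\rangle$ are infinite and differ in only finitely many places.*

This relation is symmetric. We write $U\langle\Psi,\Phi\rangle$ for the set of $n$ such that $R\langle\Psi,\Phi\rangle_n$ is defined and equals 1. Two sets are *finite variants* if their symmetric difference is finite.

## 4 The main result

The equivalence below is Proposition (8) of [AdJM00]. Clauses (a) and (b) are Corollary (9) of that paper, (c) is its Lemma (16), and (d) is its Corollary (19).

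**Proposition (5)** *There is a map $\Psi\mapsto\langle\Psi^\circ,\mathbf W_\Psi\rangle$ from 01-agents to first-order agents such that, for all 01-agents $\Psi$ and $\Phi$,*
$$\Psi\ \eta s\text{-coordinates with }\Phi\iff\langle\Psi^\circ,\mathbf W_\Psi\rangle\text{ and }\langle\Phi^\circ,\mathbf W_\Phi\rangle\text{ sf-coordinate.}$$
*Moreover:*

*(a) If $\Psi$ does not $\eta s$-coordinate with $\Phi$, then no tail of $R\langle\Psi^\circ,\Phi^\circ\rangle$ or of $R\langle\Phi^\circ,\Psi^\circ\rangle$ is an environment for any structure.*

*(b) If it does, then for some $k$ each of $R\langle\Psi^\circ,\Phi^\circ\rangle^{(k)}$ and $R\langle\Phi^\circ,\Psi^\circ\rangle^{(k)}$ is an environment for a member of $\mathbf W_\Psi\cap\mathbf W_\Phi$.*

*(c) $\Psi^\circ$ is total whenever $\Psi$ is, and (partial) recursive whenever $\Psi$ is.*

*(d) $R\langle\Psi,\Phi\rangle=R\langle\Phi,\Psi\rangle$ if and only if $R\langle\Psi^\circ,\Phi^\circ\rangle=R\langle\Phi^\circ,\Psi^\circ\rangle$.*

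We construct the map, compute the resulting play in one lemma, and then prove the proposition. The worlds are those of [AdJM00].

**Definition (6)** *$\mathbf W_\Psi$ consists of all $\mathcal N_X$ such that $X$ is a finite variant of $U\langle\Psi,\Phi\rangle$ for some $\Phi$ with which $\Psi$ $\eta s$-coordinates.*

If there is no such $\Phi$, we take $\mathbf W_\Psi=\{\mathcal N_\emptyset\}$ instead, only to make the class nonempty.

Next we fix the schedule of questions. Let $F_j$ be the set of atomic formulas whose terms all have value at most $j$ under $h$. The terms are $s^p(\overline 0)$ and $s^p(x_i)$, with values $p$ and $p+i$. So the sets $F_j$ are finite and nonempty, they increase with $j$, and they exhaust the atomic formulas.

**Convention (7)** *$\alpha_0,\alpha_1,\dots$ is the recursive list obtained by writing out $F_0$, then $F_1$, and so on, each in lexicographic order.*

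Every atomic formula occurs in this list infinitely often. Also $\alpha_n\in F_n$, so that for every $X\subseteq N$,
$$\alpha_n^X=\alpha_n^{X\cap\{0,\dots,n\}}.\tag{$*$}$$

**Definition (8)** *For $\sigma\in SEQ$, let $X(\sigma)=\{i\mid 2i<length(\sigma)\text{ and }\sigma_{2i}=U(x_i)\}$. Let $c_i=1$ if $i\in X(\sigma)$, and $c_i=0$ otherwise. Put*
$$\Psi^\circ(\sigma)=\begin{cases}
U(x_n)&\text{if }length(\sigma)=2n\text{ and }\Psi(c_0\cdots c_{n-1})=1,\\
\neg U(x_n)&\text{if }length(\sigma)=2n\text{ and }\Psi(c_0\cdots c_{n-1})=0,\\
\alpha_n^{X(\sigma)}&\text{if }length(\sigma)=2n+1.
\end{cases}$$
*In the remaining case, where the call to $\Psi$ is undefined, $\Psi^\circ(\sigma)$ is undefined.*

From now on fix 01-agents $\Psi$ and $\Phi$, and abbreviate
$$\begin{aligned}
a&=R\langle\Psi,\Phi\rangle,&\quad A&=U\langle\Psi,\Phi\rangle,&\quad e&=R\langle\Psi^\circ,\Phi^\circ\rangle,\\
b&=R\langle\Phi,\Psi\rangle,& B&=U\langle\Phi,\Psi\rangle,& f&=R\langle\Phi^\circ,\Psi^\circ\rangle.
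\end{aligned}$$

**Lemma (9)** *Suppose that $a$ and $b$ have length at least $n$. Then:*

*(i) for all $i<n$,*
$$e_{2i}=U(x_i)^A,\quad e_{2i+1}=\alpha_i^B,\qquad f_{2i}=U(x_i)^B,\quad f_{2i+1}=\alpha_i^A;$$

*(ii) $e_{2n}$ is defined iff $a_n$ is, and $f_{2n}$ is defined iff $b_n$ is.*

*Proof:* Clause (i) is vacuous for $n=0$. Assume it for $n$. The bits that $\Psi^\circ$ reads from $f|_{2n}$ are then $b|_n$. Hence $e_{2n}$ is defined iff $a_n=\Psi(b|_n)$ is, and in that case $e_{2n}=U(x_n)^A$. The symmetric statement holds for $f_{2n}$, which gives (ii).

If $a_n$ and $b_n$ are both defined, then round $2n+1$ is played and $X(f|_{2n+1})=B\cap\{0,\dots,n\}$. So $e_{2n+1}=\alpha_n^B$ by $(*)$, and symmetrically $f_{2n+1}=\alpha_n^A$. This gives (i) for $n+1$. ■

*Proof of Proposition (5):* If $a$ and $b$ are finite, then $\Psi$ does not $\eta s$-coordinate with $\Phi$. By Lemma (9)(ii), $e$ and $f$ are finite too, so none of their tails is an environment.

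Suppose that $a$ and $b$ are infinite. Since every atomic formula is listed infinitely often, Lemma (9)(i) gives, for every $k$,
$$\begin{aligned}
range(e^{(k)})&=D(B)\cup\{U(x_n)^A\mid 2n\ge k\},\\
range(f^{(k)})&=D(A)\cup\{U(x_n)^B\mid 2n\ge k\}.
\end{aligned}$$

*Case 1: $\Psi$ does not $\eta s$-coordinate with $\Phi$.* Given $k$, choose $n\geq k$ with $a_n\ne b_n$. Each of the two ranges contains both $U(x_n)^A$ and $U(x_n)^B$, that is, both $U(x_n)$ and $\neg U(x_n)$. So neither tail is an environment. This completes the proof of (a).

*Case 2: $\Psi$ $\eta s$-coordinates with $\Phi$.* Choose $k$ such that $a_n=b_n$ whenever $2n\ge k$. The two ranges are then $D(B)$ and $D(A)$, so the tails are environments for $\mathcal N_B$ and $\mathcal N_A$. As $A$ and $B$ are finite variants, both structures belong to $\mathbf W_\Psi$ (with witness $\Phi$) and to $\mathbf W_\Phi$ (with witness $\Psi$). This proves (b).

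The equivalence follows. The conclusion of (a) rules out sf-coordination. The conclusion of (b) implies it, since every initial segment of an environment for a structure is satisfiable in that structure.

Clause (c) is immediate from Definition (8): the value $\Psi^\circ(\sigma)$ is computed effectively with at most one call to $\Psi$, and is undefined only if that call is.

For (d), if $a=b$ then $A=B$, and Lemma (9) gives $e=f$. Otherwise let $n$ be the first place at which $a$ and $b$ differ, in value or in being defined. By the same lemma, $e$ and $f$ differ at place $2n$. ■

*Remark.* The two worlds described in Case 2 are those described in [AdJM00], with the speakers exchanged. Proposition (5) does not depend on who describes which. If one wants each agent to describe its own world, it suffices to use blocks of three rounds and read bits from the places $3i$. In block $n$, the agent $\Psi^\circ$ announces its bit, repeats its partner's announcement, and plays $\alpha_n^A$, which it can compute from $a_i=\Psi(b|_i)$ for $i\le n$. The induction of Lemma (9) shows that this block is $U(x_n)^A,\ U(x_n)^B,\ \alpha_n^A$. It is contradictory when $a_n\ne b_n$, and if $a_n=b_n$ for all $n\ge m$, then the tail from $3m$ has range $D(A)$. If instead both agents end block $n$ with $\alpha_n^{A\cap B}$, then on coordinating they even describe the same world $\mathcal N_{A\cap B}\in\mathbf W_\Psi\cap\mathbf W_\Phi$.
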